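\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Recursive Parallel Block Minimization for Kernel Machines:\\
Linear Speedup with Few Synchronizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a kernel machine on a cluster requires many kernel evaluations and many rounds of
synchronization. Hsieh, Si and Dhillon gave a linear convergence rate for parallel block
minimization under an error bound with constant $\kappa$. With $n$ samples, $k$ workers and a
normalized kernel, their bound on the number of rounds needed to halve the error is at least of
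order $n\kappa^2$. Later accelerated methods need about $\sqrt{k\kappa}$ rounds of the same cost,
or $k\sqrt\kappa$ rounds if they are to run $k$ times faster than serial accelerated coordinate
descent. We lower both exponents of $k$ with a recursive block method that redraws its partitions
at random. It needs $O(k^{1/4}\sqrt\kappa)$ rounds of the original cost. With a second choice of
block sizes it takes parallel time $O(n^2\sqrt\kappa/k)$ and only
$O(k^{1/3}\sqrt\kappa\log^8k)$ rounds. The bounds hold for every positive semi-definite kernel
and need neither smoothness nor strong convexity, so they apply to the hinge loss SVM. We also
prove that the exponents $1/4$ and $1/3$ are optimal in a class of methods whose accesses to the
kernel matrix do not depend on the data.
\end{abstract}

\section{Introduction}
Kernel SVM and kernel logistic regression are usually trained through a dual problem, whose
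objective is a dense quadratic form in $n$ variables plus a separable convex function. One pass
over the kernel matrix costs $n^2$ operations, so it is natural to share the work among $k$
machines. The difficulty is that fast serial solvers update one variable after another, while a
cluster can afford to synchronize only rarely.

Hsieh, Si and Dhillon~\cite{HSD} proposed Parallel Block Minimization (PBM) for this task. Each
worker approximately minimizes over one block of variables, and a line search combines the
results. With one local pass per block, an iteration takes $O(n^2/k)$ time and $O(n)$ words of
communication. Their main theorem states that the expected error contracts in each iteration by
the factor
\begin{equation}\label{eq:old}
1-\frac{(1-\eta)R_{\min}}{kBL\kappa^2}.
\end{equation}
Here $\kappa$ is the constant of a global error bound, $R_{\min}$ is the smallest diagonal entry
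of the kernel matrix, $B\ge n/k$ is the largest block size, and $\eta$ is the relative error of the
local solver. We read their Lipschitz constant $L$ as that of the gradient, as in their appendix.
For a fixed kernel and independent samples, $L$ grows linearly with $n$.

In this paper we introduce Recursive PBM (RPBM), which solves each block subproblem by
splitting it again. Our contributions, stated for a kernel with unit diagonal, are the following.
\begin{enumerate}
\item Under the same error bound, RPBM halves the error in $O(k^{1/4}\sqrt\kappa)$ rounds, each
with the average cost of a PBM iteration. This replaces the count $kBL\kappa^2/(1-\eta)$ given
by~\eqref{eq:old}. The Lipschitz assumption is no longer needed.
\item With nested blocks, RPBM halves the error in time $O(n^2\sqrt\kappa/k)$, which is a linear
speedup over accelerated coordinate descent. It uses $O(k^{1/3}\sqrt\kappa\log^8k)$ rounds. The
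best earlier bound we know at this running time is $O(k\sqrt\kappa)$.
\item We prove a trade-off between time and rounds for oblivious methods. In that class, the
running time in item 2 is optimal up to a constant, and both round counts are optimal up to
powers of $\log k$.
\end{enumerate}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the problem and
the cost model. Section~\ref{sec:alg} describes RPBM. The upper and lower bounds are proved in
Sections~\ref{sec:conv} and~\ref{sec:lower}, and Section~\ref{sec:concl} discusses their limits.

\section{Related Work}\label{sec:related}
Table~\ref{tab} collects the closest bounds. Its entries for earlier methods are our translations
into the cost model of Section~\ref{sec:setup}.

\begin{table}[h]\centering
\caption{Cost of halving the error, up to constants, when $Q_{ii}=1$ and $\kappa\ge1$.}\label{tab}
\begin{tabular}{lll}\toprule
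Method & Rounds & Parallel time\\\midrule
PBM \cite{HSD} & $kBL\kappa^2/(1-\eta)$ & rounds $\times\,n^2/k$\\
Restarted accelerated proximal gradient & $\sqrt{L\kappa}$ & rounds $\times\,n^2/k$\\
DASVRG \cite{LLMY}, smooth losses only & $\sqrt{k\kappa}\log(k\kappa)$ & rounds $\times\,n^2/k$\\
Accelerated coordinate descent \cite{FQ,DFDM}, $b=n/\sqrt k$ & $\sqrt{k\kappa}$ & rounds $\times\,n^2/k$\\
\textbf{Theorem~\ref{thm:main}(a)} & $k^{1/4}\sqrt\kappa$ & rounds $\times\,n^2/k$\\\midrule
Accelerated coordinate descent \cite{FQ,DFDM}, $b=n/k$ & $k\sqrt\kappa$ & $\sqrt\kappa\,n^2/k$\\
\textbf{Theorem~\ref{thm:main}(b)} & $k^{1/3}\sqrt\kappa\log^8k$ & $\sqrt\kappa\,n^2/k$\\\bottomrule
\end{tabular}\end{table}

{\bf Block-diagonal methods.}
Later analyses of inexact quadratic models~\cite{LC,LW,PZZ} give linear rates under quadratic
growth and related conditions. CoCoA$^+$~\cite{CoCoA} multiplies the diagonal blocks by their
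number to obtain an upper model, and we use the same scaling. It has been accelerated~\cite{AccCoCoA}
and nested in two levels~\cite{Snap}. With fixed partitions, the resulting rates depend on the
spectral norms of the blocks, which can grow with $n$.

{\bf Random repartitioning.}
The benefit of redrawing blocks was observed in~\cite{Tu,SySCD}. Mendler-D\"unner and
Lucchi~\cite{ML} analyze it for smooth objectives through the expected inverse of the
block-diagonal matrix. For kernel linear systems, recent papers study sketched block
preconditioners~\cite{BLOKS} and parallel block updates with momentum~\cite{GD}.

{\bf Coordinate descent with fewer synchronizations.}
Restarted accelerated coordinate descent halves the error in $O(n\sqrt\kappa)$ updates under
quadratic growth~\cite{FQ}, which is serial time $O(n^2\sqrt\kappa)$. Unrolling its recurrences
lets $b$ updates share one round~\cite{DFDM,SD}. Such a round takes time $O(b^2+nb/k)$, so linear
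speedup requires $b=O(n/k)$.

{\bf Distributed variance reduction.}
The result closest to our first bound is DASVRG, by Lee, Lin, Ma and Yang~\cite{LLMY}. It works
on the primal problem and needs smooth losses; in its row of the table, $\kappa$ is their smoothness
constant. Giving its inner loop $n/\sqrt k$ samples would yield the exponent $1/4$ for such losses,
with an extra logarithm. That analysis does not cover the hinge loss or general error bounds. It
also does not give linear speedup, because every stage computes a full gradient.

{\bf What is new.}
We view a random split into scaled blocks as an approximate proximal step that returns a problem of
the same type. The step can therefore be nested, so that most rounds read only a small part of the
kernel matrix. This recursion and the resulting trade-off between time and rounds are our
contribution. Several tools are borrowed. The expectation in Step~1 of the main proof is familiar
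from parallel coordinate descent~\cite{RT}. Steps~2 and~3 adapt RECAPP~\cite{RECAPP}, which combines
G\"uler's accelerated proximal point method~\cite{Guler} with the debiasing of~\cite{BG,Asi}. Nesting
accelerated iterations is in the spirit of recursive preconditioning~\cite{ST}. The lower bound uses
Nesterov's tridiagonal function~\cite{Nesterov}, as do the communication lower bounds
in~\cite{AS,LLMY}.

\section{Problem Setup}\label{sec:setup}
We study the problem
\begin{equation}\label{eq:pb}
\min_{\alpha\in\R^n} f(\alpha):=\tfrac12\alpha^TQ\alpha+\sum_{i=1}^n g_i(\alpha_i),
\end{equation}
where $Q\succeq0$ and each $g_i:\R\to\R\cup\{\infty\}$ is proper, closed and convex. For the SVM dual,
$g_i(u)=-u$ on $[0,C]$ and $g_i=\infty$ elsewhere. We assume that the minimum $f^*$ is attained,
and write $\dist(\alpha)$ for the Euclidean distance to the solution set. Let $R=\max_iQ_{ii}$ and
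$R_{\min}=\min_iQ_{ii}$. Given a starting point with $f(\alpha_0)<\infty$, a random point $\alpha$ is
an \emph{$\epsilon$-solution} if $\E f(\alpha)-f^*\le\epsilon(f(\alpha_0)-f^*)$.

There are $k$ workers, with $4\le k\le n$, and they share a source of random numbers. As in the first
of the two storage options of~\cite{HSD}, every worker holds the samples and can evaluate any entry
of $Q$. We charge one unit of time for such an evaluation, an arithmetic operation, a random draw,
a value of $g_i$, or a minimization of $g_i$ plus a univariate quadratic.

A \emph{round} is a phase of local computation followed by collective communication within disjoint
groups of workers. Gathering a vector of length $b$ within a group costs each member $O(b)$ words.
\emph{Time} and \emph{words} are summed over rounds, taking the most loaded worker in each round.

We may assume that $k$ is a power of four, by leaving some workers idle. We may also assume that $n$
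is a power of two, by adding variables that are constrained to be zero and have zero rows in $Q$.
This changes the costs by constant factors. The constants $R_{\min}$ and $\kappa$ always refer to the
original problem.

\section{Proposed Algorithm}\label{sec:alg}
For a partition $\cP$ of $\{1,\dots,n\}$ into $|\cP|$ blocks of equal size, define
\[
(Q_\cP)_{il}=\begin{cases}|\cP|\,Q_{il}&\text{if $i$ and $l$ lie in the same block,}\\
0&\text{otherwise.}\end{cases}
\]
A \emph{schedule} is a sequence of powers of two $1=p_0<p_1<\dots<p_K=n$. A \emph{level-$j$ problem}
is a function
\begin{equation}\label{eq:level}
F(x)=\tfrac12x^TQ_\cP x+\sum_ig_i(x_i)+\tfrac a2\|x\|^2+c^Tx+\text{const},\qquad|\cP|=p_j,
\end{equation}
with $a>0$. We also count $f$ itself as a level-$0$ problem. Every such function is convex, bounded
below, and separable over the blocks of $\cP$.

\subsection{Solving the Subproblems}
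Let $G$ be a level-$j$ problem with $j<K$, partition $\cP$ and $a>0$. A \emph{split of $G$ at
$z\in\R^n$} cuts each block of $\cP$ uniformly at random into $p_{j+1}/p_j$ equal parts. With $\cP'$ the
resulting partition, it forms
\begin{equation}\label{eq:split}
H(x)=G(x)+\tfrac12(x-z)^T(Q_{\cP'}-Q_\cP)(x-z).
\end{equation}
This is a level-$(j+1)$ problem: the matrix becomes $Q_{\cP'}$, and $(Q_\cP-Q_{\cP'})z$ is added to $c$.
The split then solves $H$ approximately by a recursive call started at $z$, and returns the result. At
level $K$ the blocks are single variables, and the problem is solved exactly.

\subsection{Combining the Updates}
In place of a line search, each level runs an accelerated proximal point iteration
(Algorithm~\ref{alg}). Given a parameter $\hat\kappa\ge1$, set
\begin{equation}\label{eq:par}
\lambda_0=\frac{R}{4\hat\kappa},\qquad\lambda_j=p_jR\ \ (j\ge1),\qquad
\rho_j=50\,p_{j+1}R,\qquad m_j=\Big\lfloor\sqrt{4\rho_j/\lambda_j}\Big\rfloor .
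\end{equation}
Let $\theta_0=1$, and define $\theta_{t+1}\in(0,1)$ by $(1-\theta_{t+1})/\theta_{t+1}^2=1/\theta_t^2$.
Then $1/\theta_{t+1}\ge1/\theta_t+1/2$, so $\theta_t\le2/(t+2)$.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{$\textsc{Solve}(j,F,y)$ for a level-$j$ problem $F$ and a point $y\in\R^n$\label{alg}}
\lIf{$j=K$}{\Return $\argmin F$}
$x_0\leftarrow y$, \ $v_0\leftarrow y$\;
\For{$t=0,\dots,m_j-1$}{
 $z^0\leftarrow(1-\theta_t)x_t+\theta_tv_t$, \ $G\leftarrow F+\frac{\rho_j}2\|\cdot-z^0\|^2$\;
 Draw $N\in\{1,2,\dots\}$ with $\Pr(N=s)=2^{-s}$, one draw for all blocks\;
 \For{$s=0,\dots,N$}{
  Draw a new $\cP'$ and form $H$ from $G$ by \eqref{eq:split} with $z=z^s$\;
  $z^{s+1}\leftarrow\textsc{Solve}(j+1,H,z^s)$, on all blocks {\bf in parallel}\;}
 $\tilde z\leftarrow z^1+2^N(z^{N+1}-z^N)$\;
 $x_{t+1}\leftarrow z^1$, \ $v_{t+1}\leftarrow v_t+(\tilde z-z^0)/\theta_t$\;}
\Return $x_{m_j}$
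\end{algorithm}

An \emph{epoch} of RPBM computes $\textsc{Solve}(0,f,\alpha_t)$. The next iterate $\alpha_{t+1}$ is
this point or $\alpha_t$, whichever has the smaller objective value. If the error bound constant is
unknown, we use the \emph{doubling rule}: run $\lceil\log_2(1/\epsilon)\rceil$ epochs with each of
$\hat\kappa=1,4,16,\dots$ in turn.

\subsection{Variable Partitioning}\label{sec:sched}
Communication stops at a level $J$ that has $p:=p_J\le k$ blocks. We use two schedules.
\begin{itemize}
\item \emph{Flat:} $J=1$ and $p=\sqrt k$.
\item \emph{Nested:} $p$ is the smallest power of two that is at least $\min\{k,\,k^{2/3}\log_2^4k\}$.
Put $e_j=2^j+14j-1$, and let $p_j=\min\{p,2^{e_j}\}$ up to the first index $J$ with $p_J=p$.
\end{itemize}
In both cases $p_{j+1}=\min\{n,2^{13}p_j\}$ for $J\le j<K$.

{\bf Computation and communication cost.}
For $j\le J$, each block at level $j$ is assigned to a group of $k/p_j$ workers. Every member keeps the
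entries of the level-$j$ vectors on that block. In a split at level $j<J$, each member computes $n/k$
entries of $(Q_\cP-Q_{\cP'})z$ and the group gathers them. The group then divides among the new blocks,
and gathers the result after the recursive call. Drawing $\cP'$ and updating the vectors take time
$O(n/p_j)$. Since $k\le n$, such a split costs, apart from its recursive call,
\begin{equation}\label{eq:cost}
2\text{ rounds},\qquad O\big(n^2/(kp_j)\big)\text{ time},\qquad O(n/p_j)\text{ words}.
\end{equation}
A call at level $J$ is carried out by one worker per block, without communication. A split at level
$j\ge J$ takes that worker time $O(n^2/(p\,p_j))$, which also pays for the exact solves if $j+1=K$.
All blocks share the draws of $N$ and so perform the same sequence of splits. These bounds therefore
hold for the most loaded worker.

\section{Convergence Analysis}\label{sec:conv}
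We start from the error bound used in~\cite{HSD}.

\begin{definition}\label{def:eb}
Let $T_i(\alpha)$ be the value of the $i$-th variable that minimizes $f$ when the others are held at
$\alpha$. Problem~\eqref{eq:pb} has an \emph{error bound with constant $\kappa$} if
$\dist(\alpha)\le\kappa\|T(\alpha)-\alpha\|$ whenever $f(\alpha)\le f(\alpha_0)$.
\end{definition}

Examples include the duals of logistic regression and of the hinge loss SVM, even with a singular kernel
matrix; see~\cite{WL} and~\cite[Corollary~1]{HSD}. We use the error bound only through the following growth
inequality. Implications of this kind are standard~\cite{DL}.

\begin{corollary}\label{cor:growth}
If $R_{\min}>0$ and Definition~\ref{def:eb} holds, then
$f(\alpha)-f^*\ge\frac{R_{\min}}{4\kappa}\dist(\alpha)^2$ whenever $f(\alpha)\le f(\alpha_0)$.
\end{corollary}
\begin{proof}
Let $\nu=R_{\min}/\kappa$ and $\beta=\argmin\,(f+\frac\nu2\|\cdot-\alpha\|^2)$. Then
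$w=\nu(\alpha-\beta)\in\partial f(\beta)$, so $f(\alpha)\ge f(\beta)+\nu\|\alpha-\beta\|^2$. In
particular the error bound applies at $\beta$. Along the $i$-th coordinate through $\beta$, the function
$f$ is $R_{\min}$-strongly convex and has subgradient $w_i$ at $\beta_i$. Hence
$|T_i(\beta)-\beta_i|\le|w_i|/R_{\min}$, and $\dist(\beta)\le\|w\|/\nu=\|\alpha-\beta\|$. It follows that
$\dist(\alpha)\le2\|\alpha-\beta\|$, which gives the claim.
\end{proof}

The inequality is unaffected by the variables added in Section~\ref{sec:setup}, since they vanish wherever
$f$ is finite. Next we define the guarantee that is passed from one level to another.

\begin{definition}\label{def:q}
A randomized procedure is a \emph{$\lambda$-solver} for $F$ if, from every starting point $y\in\R^n$, it
returns a point $x$ such that
\[
\E F(x)\le F(u)+\tfrac\lambda2\|u-y\|^2\qquad\text{for every }u\in\R^n .
\]
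\end{definition}

The starting point may violate the constraints. This is needed because extrapolated points can be
infeasible. Algorithm~\ref{alg} supplies its own local solver, but the inexact solvers considered
in~\cite{HSD} can be used as well. The next statement is proved in the appendix.

\begin{corollary}\label{cor:solvers}
Suppose that a serial solver, started at any feasible point of one block of a level-$J$ problem, reduces
the expected optimality gap by a factor $\eta<1$. Then one proximal gradient step and
$\lceil\ln(4n/p)/(1-\eta)\rceil$ runs of this solver per block yield a $\lambda_J$-solver for every
level-$J$ problem, without communication.
\end{corollary}

We now state the main result.

\begin{theorem}\label{thm:main}
Assume that (1) problem~\eqref{eq:pb} has an error bound with constant $\kappa$, and (2) $R_{\min}>0$. Let
$\bar\kappa=\max\{1,\kappa R/R_{\min}\}$. Every epoch of RPBM with $\hat\kappa\ge\bar\kappa$ satisfies
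\begin{equation}\label{eq:half}
\E f(\alpha_{t+1})-f^*\le\tfrac12\big(\E f(\alpha_t)-f^*\big).
\end{equation}
Let $0<\epsilon\le1/2$ and $\Gamma=\sqrt{\bar\kappa}\,\ln(1/\epsilon)$. With $\hat\kappa=\bar\kappa$, or with
the doubling rule, RPBM reaches an $\epsilon$-solution at the following expected cost:
\begin{itemize}
\item[(a)] with the flat schedule, $O(k^{1/4}\Gamma)$ rounds, $O(k^{1/4}\Gamma\,n^2/k)$ time and
$O(k^{1/4}\Gamma\,n)$ words;
\item[(b)] with the nested schedule, $O(k^{1/3}\Gamma\log^8k)$ rounds, $O(\Gamma\,n^2/k)$ time and
$O(\Gamma\,n)$ words.
\end{itemize}
The implied constants are absolute.
\end{theorem}

\begin{proof}
We first show, by downward induction on $j$, that
\begin{equation}\label{eq:claim}
\textsc{Solve}(j,F,\cdot)\text{ is a $\lambda_j$-solver for every level-$j$ problem }F.
\end{equation}
This holds for $j=K$ because the solution is exact. Let $j<K$ and assume it for $j+1$. Write
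$\rho=\rho_j$ and $q=p_{j+1}/p_j$.

\medskip\noindent\emph{Step 1: a split is a $(\rho/25)$-solver for $G$.}
Let $S$ be a block of $\cP$, of size $b$. Let $d$ be supported on $S$, and let $d_1,\dots,d_q$ be its
restrictions to the parts of $S$. Convexity gives $d^TQd\le q\sum_{h=1}^q d_h^TQd_h$. Thus
$Q_{\cP'}\succeq Q_\cP$, and $G\le H$ for every outcome of $\cP'$.

Two distinct indices of $S$ stay in the same part with probability $\pi=(b/q-1)/(b-1)\le1/q$. With $D$ the
diagonal of $Q_{S,S}$, we get
\[
\E\,(Q_{\cP'})_{S,S}=p_jq\,\big(\pi Q_{S,S}+(1-\pi)D\big)\preceq p_jQ_{S,S}+p_{j+1}R\,I .
\]
Hence $\E[Q_{\cP'}-Q_\cP]\preceq p_{j+1}R\,I$. Fix $u$, and let $z^+$ be the output of the split at $z$.
Apply the induction hypothesis conditionally on $\cP'$ and then average over $\cP'$. This gives
\[
\E G(z^+)\le\E H(z^+)\le\E H(u)+\tfrac{p_{j+1}R}2\|u-z\|^2\le G(u)+p_{j+1}R\,\|u-z\|^2 .
\]
Since $2p_{j+1}R=\rho/25$, the step is proved.

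\medskip\noindent\emph{Step 2: the pair $(z^1,\tilde z)$ acts as an exact proximal step.}
Condition on the past up to the definition of $z^0$. We claim that for every $u$,
\begin{equation}\label{eq:pair}
\E\Big[F(z^1)+\tfrac\rho2\|\tilde z-u\|^2\Big]\le F(u)+\tfrac\rho2\|z^0-u\|^2 .
\end{equation}
Let $\hat z=\argmin G$ and $r=\|z^0-\hat z\|$. Because $G$ is $\rho$-strongly convex,
\begin{equation}\label{eq:sc}
G(\hat z)+\tfrac\rho2\|u-\hat z\|^2\le G(u)\qquad\text{for all }u .
\end{equation}
For the analysis, continue the sequence $z^1,z^2,\dots$ forever, independently of $N$. Write
$\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. Step~1 with $u=\hat z$, applied conditionally on $z^s$, and~\eqref{eq:sc} give
\begin{equation}\label{eq:contr}
\tfrac\rho2\E\|z^{s+1}-\hat z\|^2\le\E G(z^{s+1})-G(\hat z)\le\tfrac\rho{50}\E\|z^s-\hat z\|^2 .
\end{equation}
So $\|z^s-\hat z\|_{L^2}\le5^{-s}r$ and $\|z^{s+1}-z^s\|_{L^2}\le\frac65\,5^{-s}r$. Therefore
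\[
\E\tilde z=\E z^1+\sum_{s\ge1}\E(z^{s+1}-z^s)=\hat z,\qquad
\E\big\|2^N(z^{N+1}-z^N)\big\|^2\le\frac{36}{25}\sum_{s\ge1}\Big(\frac2{25}\Big)^sr^2\le\frac4{25}r^2 .
\]
By the triangle inequality $\|\tilde z-\hat z\|_{L^2}\le\frac35r$. As $\tilde z$ is unbiased,
\begin{equation}\label{eq:var}
\E\|\tilde z-u\|^2\le\|\hat z-u\|^2+\tfrac9{25}r^2 .
\end{equation}
Also $\|z^1-z^0\|_{L^2}\ge\frac45r$. Using~\eqref{eq:contr} with $s=0$,
\begin{equation}\label{eq:val}
\E F(z^1)=\E G(z^1)-\tfrac\rho2\E\|z^1-z^0\|^2\le G(\hat z)+\tfrac\rho2\big(\tfrac1{25}-\tfrac{16}{25}\big)r^2 .
\end{equation}
Add $\rho/2$ times~\eqref{eq:var} to~\eqref{eq:val}. The coefficient of $r^2$ in the sum is negative, so the left
side of~\eqref{eq:pair} is at most $G(\hat z)+\frac\rho2\|\hat z-u\|^2$. By~\eqref{eq:sc} this is at most $G(u)$,
which proves~\eqref{eq:pair}.

\medskip\noindent\emph{Step 3: acceleration.}
Fix $u$ with $F(u)<\infty$. In iteration $t$, apply~\eqref{eq:pair} at $u'=(1-\theta_t)x_t+\theta_tu$, which is
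determined by the past. We have $z^0-u'=\theta_t(v_t-u)$ and $\tilde z-u'=\theta_t(v_{t+1}-u)$. Put
$\Delta_t=\E F(x_t)-F(u)$. Convexity of $F$ gives
\[
\frac{\Delta_{t+1}}{\theta_t^2}+\frac\rho2\E\|v_{t+1}-u\|^2\le
\frac{1-\theta_t}{\theta_t^2}\,\Delta_t+\frac\rho2\E\|v_t-u\|^2 .
\]
For $t=0$ we have $u'=u$ and the term with $\Delta_0$ is absent, so $F(y)=\infty$ is allowed. All other terms are
finite by induction on $t$, since $F$ is bounded below. The inequalities telescope by the definition of
$\theta_t$, and
\[
\Delta_{m_j}\le\frac{\rho\,\theta_{m_j-1}^2}2\|y-u\|^2\le\frac{2\rho}{(m_j+1)^2}\|y-u\|^2
\le\frac{\lambda_j}2\|y-u\|^2 .
\]
This completes the proof of~\eqref{eq:claim}.

\medskip\noindent\emph{Step 4: linear convergence.}
The values $f(\alpha_t)$ never increase, so Corollary~\ref{cor:growth} applies at $\alpha_t$. If
$\hat\kappa\ge\bar\kappa$, then $\lambda_0\le R_{\min}/(4\kappa)$. Use~\eqref{eq:claim} with $j=0$ and with $u$
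the solution nearest to $\alpha_t$:
\[
\E[f(\alpha_{t+1})\mid\alpha_t]-f^*\le\frac{R_{\min}}{8\kappa}\dist(\alpha_t)^2\le\tfrac12\big(f(\alpha_t)-f^*\big).
\]
This proves~\eqref{eq:half}.

\medskip\noindent\emph{Step 5: the cost of an epoch.}
Since $\E(N+1)=3$, a call at level $j<K$ makes $3m_j$ splits in expectation. Each $N$ is independent of the draws
inside the calls that it triggers, so these expectations multiply. As $3\sqrt{200}<43$, the expected number of
level-$j$ splits in an epoch is
\[
M_j=\prod_{i=0}^j3m_i\le2\cdot43^{j+1}\sqrt{p_{j+1}\hat\kappa}.
\]
In the same way, the expected time of one call at level $J$ is at most a constant times
\[
\sum_{i\ge0}\big(43\cdot2^{6.5}\big)^{i+1}\,2^{-13i}\,\frac{n^2}{p^2}=O(n^2/p^2),
\]
because $43\cdot2^{-6.5}<1/2$. The expected number of such calls is $M_{J-1}$. Evaluating $f$ at the end of the
epoch costs no more than a level-$0$ split, up to a constant. Put $A=\sum_{j<J}43^j\sqrt{p_{j+1}}/p_j$.
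Summing~\eqref{eq:cost} over all splits, the expected cost of an epoch is
\begin{equation}\label{eq:epoch}
O\big(43^J\sqrt{p\hat\kappa}\big)\text{ rounds},\qquad
O\Big(n^2\sqrt{\hat\kappa}\,\Big[\frac Ak+\frac{43^J}{p^{3/2}}\Big]\Big)\text{ time},\qquad
O\big(An\sqrt{\hat\kappa}\big)\text{ words}.
\end{equation}

For the flat schedule, $J=1$ and $A=\sqrt p=k^{1/4}$, and the bracket is $O(k^{1/4}/k)$.

For the nested schedule, $e_{j+1}/2-e_j=7.5-7j$. Hence $A\le2^{7.5}\sum_{j\ge0}(43/128)^j=O(1)$. The minimality of
$J$ gives $2^{J-1}\le e_{J-1}+1\le\log_2p$. Since $43<2^{5.5}$, we obtain $43^J\le43(\log_2k)^{5.5}$. Either
$p^{3/2}\ge k\log_2^6k$ or $p=k$, and in both cases the bracket is $O(1/k)$. Finally $p\le2k^{2/3}\log_2^4k$, so
$43^J\sqrt p=O(k^{1/3}\log^8k)$.

By~\eqref{eq:half}, $\lceil\log_2(1/\epsilon)\rceil$ epochs with $\hat\kappa=\bar\kappa$ suffice, which gives (a)
and (b). Under the doubling rule, the first value $\hat\kappa\ge\bar\kappa$ is less than $4\bar\kappa$, and its
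epochs produce an $\epsilon$-solution. The bounds~\eqref{eq:epoch} for the earlier values form a geometric
series, so the total cost has the same order.
\end{proof}

The levels above $J$ use the local computation only through~\eqref{eq:claim}. If the solver of
Corollary~\ref{cor:solvers} is substituted at level $J$, the bounds on rounds and words are unchanged, and
$\eta$ affects only the local time. Note also that~\eqref{eq:claim} does not use the error bound. For any
problem~\eqref{eq:pb} with $R>0$, one epoch gives $\E f(\alpha_1)-f^*\le R\dist(\alpha_0)^2/(8\hat\kappa)$ at the
cost~\eqref{eq:epoch}.

\section{Lower Bound}\label{sec:lower}
We now show that the two exponents cannot be lowered in the following model.

\begin{definition}
An \emph{oblivious method} starts at $\alpha_0=0$. In every round, each worker reads an ordered list of entries of
$Q$, where each use of an entry counts as a read. The lists and the number of rounds may be random and may depend on
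$n,k,\kappa,\epsilon$, but are otherwise independent of the problem. Each worker has a set of \emph{active}
indices, initially $\{i:0\notin\partial g_i(0)\}$. Reading an entry $Q_{il}\ne0$ with $i$ or $l$ active makes both
active. After each round, all active sets are replaced by their union. The output may be any vector supported on the
final active set. We write $\sigma$ for the number of rounds, and $\tau$ for the sum over rounds of the length of
the longest list.
\end{definition}

Message sizes and all other computation are free in this model. It contains gradient methods and randomized
coordinate descent. It also contains PBM and CoCoA$^+$ with data-independent partitions and a prescribed number of
cyclic or random local updates. RPBM with a prescribed number of epochs is oblivious too. Indeed, its iterates and the
vectors $c$ in~\eqref{eq:level} remain supported on active indices, because a level-$K$ solve returns $x_i=0$ whenever
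$c_i=0$ and $0\in\partial g_i(0)$.

\begin{theorem}\label{thm:lower}
Let $k,s\ge1$ be integers, $\kappa\ge2$, and $0<\epsilon\le\min\{e^{-24},(s\kappa)^{-4}\}$. Put
$\Gamma=\sqrt\kappa\ln(1/\epsilon)$ and let $n\ge s^{3/2}\Gamma$. Suppose that an oblivious method with $k$ workers
returns an $\epsilon$-solution of every problem~\eqref{eq:pb} that has $n$ variables, $Q_{ii}=1$ for all $i$, and an
error bound with constant $\kappa$. Then
\[
\E[\sigma]\log_2k+\frac{88s^2}{n^2}\,\E[\tau]\ \ge\ \frac{\sqrt s\,\Gamma}{96}.
\]
\end{theorem}

\begin{proof}
Let $d=\lfloor\sqrt s\,\Gamma/24\rfloor$ and $\ell=2d$. Then $d\ge1$, $d\ge\sqrt s\,\Gamma/48$,
$\ell+1\le\sqrt s\,\Gamma/8$ and $s\ell\le n/2$.

\medskip\noindent\emph{Step 1: the instance.}
Choose disjoint index sets $V_1,\dots,V_\ell$, each of size $s$, uniformly at random. Let $W\succeq0$ be the
$\ell\times\ell$ tridiagonal matrix with $1$ on the diagonal and $-1/2$ next to it. Set $Q_{il}=W_{hh'}$ for
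$i\in V_h$ and $l\in V_{h'}$, and let $Q$ agree with the identity in all other rows and columns. Then $Q\succeq0$ has
unit diagonal. With $\mu=1/(\kappa-1)$, let $g_i(u)=\frac\mu2u^2-u$ for $i\in V_1$, and $g_i(u)=\frac\mu2u^2$ otherwise.
The function $f$ is $\mu$-strongly convex and $T(\alpha)-\alpha=-\nabla f(\alpha)/(1+\mu)$. So the error bound holds
with constant $(1+\mu)/\mu=\kappa$. The initial active set is $V_1$.

Let $\delta=\mu/s$, so that $1/(s\kappa)\le\delta\le2/(s\kappa)$. Define $\omega>0$ by $\cosh\omega=1+\delta$, and note
that $\omega\le\sqrt{2\delta}\le\sinh\omega$. The system $(W+\delta I)\xi=(1,0,\dots,0)^T$ has the solution
\[
\xi_h=\frac{2\sinh((\ell+1-h)\omega)}{\sinh((\ell+1)\omega)} .
\]
The minimizer of $f$ equals $\xi_h/s$ on $V_h$ and zero elsewhere. Thus $f(0)-f^*=\xi_1/2\le1$. If $\alpha$ vanishes on
$V_\ell$, strong convexity gives
\begin{equation}\label{eq:gap}
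f(\alpha)-f^*\ge\tfrac\delta2\,\xi_\ell^2\ge16\,\delta^2e^{-2(\ell+1)\omega}\ge16\epsilon .
\end{equation}
The last inequality uses $\delta^2\ge\sqrt\epsilon$ and $2(\ell+1)\omega\le\frac12\ln(1/\epsilon)$.

\medskip\noindent\emph{Step 2: reaching $V_\ell$ is unlikely.}
Condition on all the lists, which are independent of the sets $V_h$. Suppose that an index in $V_\ell$ becomes
active, and trace its activation back to $V_1$. This gives a chronological sequence of reads, in which reads from the
same round belong to the same worker. Each read joins two indices in the same set $V_h$ or in consecutive sets. The
sequence therefore contains $d$ reads that join $V_1$ to $V_2$, then $V_3$ to $V_4$, and so on up to $V_{\ell-1}$ and
$V_\ell$.

There are $k^\sigma$ ways to pick one worker in each round. The concatenation of their lists has at most
$(e\tau/d)^d$ subsequences of length $d$. A fixed subsequence can have the required property only if its $2d$ indices
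are distinct. For each of the $2^d$ orientations of its reads, these indices fall in the prescribed sets with
probability $\prod_{h=0}^{2d-1}s/(n-h)\le(2s/n)^{2d}$. So $V_\ell$ is reached with probability at most
\begin{equation}\label{eq:union}
k^\sigma\Big(\frac{8e\,\tau s^2}{d\,n^2}\Big)^d .
\end{equation}
Let $Z=\sigma\log_2k+88s^2\tau/n^2$. If $Z\le d$, then~\eqref{eq:union} is at most $2^d4^{-d}\le1/2$, since $8e/88<1/4$.

If the theorem were false, we would have $\E Z<d/2$, and so $Z\le d$ with probability at least $1/2$. The output would
then vanish on $V_\ell$ with probability at least $1/4$. By~\eqref{eq:gap}, its expected error would be at least
$4\epsilon$ for some choice of the sets $V_h$. As $f(0)-f^*\le1$, this is a contradiction.
\end{proof}

For small $\epsilon$ and large $n$, Theorem~\ref{thm:lower} has three consequences.
\begin{enumerate}
\item Suppose that rounds take time $O(n^2/k)$ on average, that is, $\E\tau=O(n^2/k)\,\E\sigma$. Taking
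$s=\lceil\sqrt k\rceil$ gives $\E\sigma=\Omega(k^{1/4}\Gamma/\log k)$. This matches Theorem~\ref{thm:main}(a) up to
$\log k$.
\item A single worker can simulate all $k$ workers with at most $k\tau$ reads. Applying the theorem to that worker with
$s=1$ gives $\E\tau=\Omega(\Gamma n^2/k)$. This matches the time in Theorem~\ref{thm:main}(b).
\item Suppose that $\E\tau=O(\Gamma n^2/k)$ and $k$ is large. Taking $s$ to be a small enough multiple of $k^{2/3}$ gives
$\E\sigma=\Omega(k^{1/3}\Gamma/\log k)$. This matches the rounds in Theorem~\ref{thm:main}(b) up to $\log^9k$.
\end{enumerate}

\section{Conclusion}\label{sec:concl}
Under the error bound of Hsieh, Si and Dhillon, recursive random splitting halves the error of a normalized kernel
machine in $O(k^{1/4}\sqrt\kappa)$ rounds. It attains linear speedup with $O(k^{1/3}\sqrt\kappa\log^8k)$ rounds.

These are worst-case bounds for a modified algorithm, which redraws its partitions and evaluates kernel entries on
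demand. When $L$ is smaller than $\sqrt k$, accelerated gradient descent already has a smaller round bound. Our constants
are large, and we report no experiments. The lower bound does not cover data-dependent choices such as kmeans partitions
or greedy coordinate selection, and we do not know whether these can lower the exponents.

\appendix
\section{Proof of Corollary~\ref{cor:solvers}}
Let $F$ be a level-$J$ problem with partition $\cP$, and let $y\in\R^n$. Recall that $\lambda_J=pR$. Put
$G=F+\frac{pR}2\|\cdot-y\|^2$, $\hat x=\argmin G$ and $r=\|\hat x-y\|$. Each diagonal block of $Q_\cP$ is positive
semi-definite with trace at most $nR$, so $0\preceq nR\,I-Q_\cP\preceq nR\,I$. The proximal gradient step
\[
x^0=\argmin_x\ G(x)+\tfrac12(x-y)^T(nR\,I-Q_\cP)(x-y)
\]
separates into one-variable problems, and it satisfies $G(x^0)\le G(\hat x)+\frac{nR}2r^2$.

Starting from $x^0$, run the serial solver $h=\lceil\ln(4n/p)/(1-\eta)\rceil$ times in succession on each block of $G$, and
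call the result $x$. The optimality gaps of the blocks add up to that of $G$, and $\eta^h\le p/(4n)$. Hence
\[
\E G(x)-G(\hat x)\le\tfrac{pR}8r^2 .
\]
Strong convexity gives $\|x-\hat x\|_{L^2}\le r/2$, and therefore $\|x-y\|_{L^2}\ge r/2$. For every $u$ we conclude that
\[
\E F(x)=\E G(x)-\tfrac{pR}2\E\|x-y\|^2\le G(\hat x)\le F(u)+\tfrac{pR}2\|u-y\|^2 ,
\]
as Definition~\ref{def:q} requires. \qed

\end{document}
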